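# THE EXACT EXPONENTIAL GROWTH OF THE CONSTANT IN THE MAXIMAL INEQUALITY FOR DEGENERATE U-PROCESSES OF ORDER $k=o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider degenerate U-processes of order $k$ whose kernels are bounded by one and form a Euclidean$(A,V)$ class, with $A$ and $V$ fixed. Scale by $\binom nk^{1/2}$, so that every variance is at most one. For $V\ge2$, the largest possible expected supremum is shown to be $(V-1)^{k/2}e^{o(k)}$ as $k\to\infty$ and $k/n\to0$. For $V<2$ it is bounded in $k$ and $n$. The result extends to higher moments and to the Hoeffding terms of nondegenerate processes.

In the same regime, exponential growth occurs for classes of sets of any fixed VC dimension $d\ge2$, at a rate between $d^{k/2}$ and $(2d-1)^{k/2}$, up to factors $e^{o(k)}$. As an application of the upper bound, the Hájek remainder of a U-process indexed by a Euclidean$(A,V)$ class with envelope one is shown to be uniformly $O_p(k/n)$ whenever $k=o(n)$.

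*Key words and phrases.* Maximal inequality, degenerate U-processes, growing order, Euclidean classes, symmetrization, hypercontractivity, lower bounds.

## 1. Introduction

Draw $Z_1,\dots,Z_n$ independently from a probability measure $P$ on a set $\mathcal S$, and fix $k\le n$. A symmetric kernel $f$ on $\mathcal S^k$ determines the U-statistic

$$U_n^kf=\binom nk^{-1}\sum_I f(Z_i:i\in I).$$

Here and below, $I$ runs over the $k$-element subsets of $\{1,\dots,n\}$. The kernel is degenerate if integrating any one argument against $P$ gives zero. We write $\mathbb P$ for both probability and expectation, and $\|\cdot\|_p$ for the $\mathcal L^p$ norm.

A class $\mathcal F$ with envelope $F$ is *Euclidean$(A,V)$* if, for every measure $\mu$ with $0<\mu F^2<\infty$ and every $0<x\le1$, at most $Ax^{-V}$ members of $\mathcal F$ can be pairwise more than $x(\mu F^2)^{1/2}$ apart in $\mathcal L^2(\mu)$. All classes will be nonempty, so that $A\ge1$, and countable, so that suprema are measurable. Symmetry is no restriction: averaging $f$ and $F^2$ over permutations preserves $U_n^kf$, $A$ and $V$.

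Define the Hoeffding terms $H_0f,\dots,H_kf$ by

$$\sum_{j=0}^k t^jH_jf=\binom nk^{-1}\sum_I\Big[\bigotimes_{i\in I}\big(P+t(\delta_{Z_i}-P)\big)\Big]f. \tag{1}$$

Then $U_n^kf=\sum_jH_jf$ and $H_0f=P^kf$. For $j\ge1$, $H_jf$ is a degenerate U-statistic of order $j$. If $f$ is degenerate, then $U_n^kf=H_kf$. Orthogonality gives

$$\mathbb P(H_jf)^2\le v_jP^kf^2,\qquad\text{where}\quad v_j=\binom kj\Big/\binom nj .$$

The number $v_j$ is the fraction of the sets $I$ that contain a given set of size $j$. It satisfies $v_l\le v_j(k/n)^{l-j}$ for $0\le j\le l\le k$.

Fix $A\ge1$, $V>0$ and $p\ge1$. This paper studies

$$\Lambda_p(n,k,j)=\sup\ v_j^{-1/2}\Big\|\sup_{\mathcal F}|H_jf|\Big\|_p ,$$

where the outer supremum is over all $\mathcal S$, all $P$, and all classes on $\mathcal S^k$ that are Euclidean$(A,V)$ for the envelope 1. Sherman (1994) showed that $\Lambda_p$ is bounded in $n$ for each fixed order. We determine how well such a bound can depend on the order. If $\max(V,p)\ge2$, then

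$$\Lambda_p(n,k,j)^{2/j}\longrightarrow\max(V,p)-1\qquad\text{as } j\to\infty \text{ and } k/n\to0. \tag{2}$$

For $j=k$ the rate is attained by degenerate classes. In Sherman's normalization, therefore, the best bound for $\mathbb P\sup_{\mathcal F}|n^{k/2}U_n^kf|$ over these classes is

$$\sqrt{k!}\,(V-1)^{k/2}e^{o(k)}\qquad(V\ge2,\ k\to\infty,\ k/n\to0).$$

Thus the entropy exponent acts exactly as the order of a moment does. The expected supremum can exceed $\sqrt{v_j}$ by an exponential factor if and only if $V>2$.

Nolan and Pollard (1987) treated order two. Arcones and Giné (1993) and Sherman (1994) treated every fixed order, the former by decoupling and the latter by a two-sample symmetrization. If $n$ tends to infinity first, an upper bound of the form (2) can be obtained from the Gaussian chaos limit and hypercontractivity. That route says nothing about how large $n$ must be.

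Work on growing orders has relied on Sherman's symmetrization: see Heilig and Nolan (2001), Song, Chen and Kato (2019), and Minsker and Yao (2026). The last paper is the closest to this one. Its bounds for $H_j$ contain a factor $C^j$, with $C$ unspecified, and further factors that grow with $k$. It controls the sum of the terms with $j\ge2$ when $k^2/n$ is small. We know of no earlier determination of the exponential rate.

Two-sample symmetrization cannot give (2). For $j=k$ and $p\le V$, with $V\ge2$, it yields the upper limit $4(V-1)$. We shall see that no analysis of the symmetrized process can reduce this below $2(V-1)$. We use $M$ samples instead, with $M$ large. Bonami's inequality is then unavailable, but a substitute with almost the same constant applies when $k/n$ is small.

Sections 2, 3 and 4 contain the chaining, symmetrization and moment inequalities. They are combined in Section 5, where the envelope is allowed to be unbounded. Section 6 gives consequences for the Hoeffding expansion. Section 7 constructs the extremal classes, proves (2), and treats classes of sets.

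## 2. Chaining Inequality

We need a chaining bound that allows the power of the distance to differ from the order of the moment.

**CHAINING INEQUALITY.** *Let $\mathcal F$ be Euclidean$(A,V)$ for $F$. Let $\mu$ be a probability measure with finite support, let $R\ge(\mu F^2)^{1/2}$ be finite, and let $T$ be a random linear functional on $\mathcal L^2(\mu)$. Suppose that, for some $q\ge1$, $a>V$ and $\Delta\ge0$, we have $\mathbb P|Th|^q\le\Delta^qx^a$ whenever*

$$0<x\le1,\qquad |h|\le2F,\qquad \mu h^2\le(2Rx)^2. \tag{3}$$

*Then*

$$\Big\|\sup_{\mathcal F}|Tf|\Big\|_q\le\frac{\Delta A^{1/q}}{1-2^{-(a-V)/q}} .$$

PROOF. We may assume $\mu F^2>0$. For $m\ge0$, let $\mathcal F_m$ be a maximal subset of $\mathcal F$ whose members are more than $2^{-m}R$ apart. It has at most $A2^{mV}$ members. Put $\mathcal F_{-1}=\{0\}$.

Subtract from each member of $\mathcal F_m$ a nearest member of $\mathcal F_{m-1}$, and call the difference a link at level $m$. Each such link satisfies (3) with $x=2^{-m}$. Bounding a maximum of $q$th powers by their sum, we see that the maximum of $|Th|$ over these links has $\mathcal L^q$ norm at most $\Delta A^{1/q}2^{-m(a-V)/q}$.

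Every member of $\bigcup_{m\ge0}\mathcal F_m$ is a sum of links from distinct levels. This union is dense in $\mathcal F$, and $T$ is continuous because $\mathcal L^2(\mu)$ has finite dimension. Sum over $m$. □

The method is that of Pisier (1983), which Sherman (1994) also used.

## 3. Symmetrization Inequality

Fix an integer $M\ge2$. Let $X_{im}$, for $i\le n$ and $m\le M$, be an array of independent observations from $P$. Independently of the array, let $\omega_1,\dots,\omega_n$ be independent and uniform on $\{1,\dots,M\}$. Put

$$Z_i=X_{i\omega_i},\qquad Q_i=M^{-1}\sum_{m=1}^M\delta_{X_{im}}.$$

The $Z_i$ form a sample from $P$. Define $S_0f,\dots,S_kf$ by

$$\sum_{l=0}^k s^lS_lf=\binom nk^{-1}\sum_I\Big[\bigotimes_{i\in I}\big(Q_i+s(\delta_{Z_i}-Q_i)\big)\Big]f. \tag{4}$$

**SYMMETRIZATION INEQUALITY.** *For any class $\mathcal F$ of $P^k$-integrable kernels, any $p\ge1$, and $1\le j\le k$,*

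$$\Big\|\sup_{\mathcal F}|H_jf|\Big\|_p\le M^j\sum_{l=j}^k\binom lj(M-1)^{-l}\Big\|\sup_{\mathcal F}|S_lf|\Big\|_p .$$

PROOF. Write $\mathbb P_Z$ for expectation conditional on all the $Z_i$ and $\omega_i$. Under this conditioning, the unselected entries of the array are independent with distribution $P$. Each evaluation of $f$ in (4) uses at most one entry from each row. Applying $\mathbb P_Z$ therefore replaces $Q_i$ by $P+M^{-1}(\delta_{Z_i}-P)$. The $i$th factor becomes $P+t(\delta_{Z_i}-P)$, where $t=s+(1-s)/M$. By (1),

$$\sum_jt^jH_jf=\sum_l\Big(\frac{Mt-1}{M-1}\Big)^l\,\mathbb P_ZS_lf .$$

Equating coefficients gives

$$H_jf=M^j\sum_{l=j}^k(-1)^{l-j}\binom lj(M-1)^{-l}\,\mathbb P_ZS_lf .$$

The assertion follows from the triangle inequality and Jensen's inequality. □

When $M=2$, we have $\delta_{Z_i}-Q_i=\frac12\sigma_i(\delta_{X_{i1}}-\delta_{X_{i2}})$ for independent signs $\sigma_i$. Then $2^kS_kf$ is Sherman's symmetrized process, and the case $j=k$ is the moment form of his inequality. The idea of improving constants by enlarging the auxiliary sample goes back at least to Devroye (1982), for empirical measures.

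## 4. Moment Inequality

Bonami (1970) proved that a homogeneous multilinear form $G$ of order $l$ in independent signs satisfies

$$\|G\|_q\le(q-1)^{l/2}\|G\|_2,\qquad q\ge2. \tag{5}$$

For functions of the $\omega_i$, the corresponding constant deteriorates as $M$ grows. The next inequality confines the dependence on $M$ to correction terms, indexed by nonempty sets $B$.

**MOMENT INEQUALITY.** *Let $q>2$ and $\rho>q-1$. There is a constant $\lambda=\lambda(q,\rho,M)$ with the following property. For each $J\subseteq\{1,\dots,n\}$, let $g_J$ be a function of $(\omega_i:i\in J)$ that has mean zero in each argument. Suppose the $g_J$ take values in a finite-dimensional real Hilbert space $E$. Then*

$$\mathbb P\Big|\sum_Jg_J\Big|^q\le\sum_{B\subseteq\{1,\dots,n\}}\lambda^{|B|}\Big(\sum_{J\supseteq B}\rho^{|J|}\,\mathbb P|g_J|^2\Big)^{q/2}.$$

PROOF. Define $\tau>0$ by $(q-1)(1+\tau)^{q-2}=\rho$, and put $\lambda=M^{q/2}(1+1/\tau)^q$. Let $a\in E$, let $b$ be a mean-zero $E$-valued function of a single $\omega_i$, and write $s^2=\mathbb P|b|^2$. We first show that

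$$\mathbb P|a+b|^q\le(|a|^2+\rho s^2)^{q/2}+\lambda s^q. \tag{6}$$

Note that $|b|\le\sqrt M\,s$. If $\sqrt M\,s>\tau|a|$, then $|a+b|^q\le\lambda s^q$ everywhere. Otherwise use Taylor's inequality

$$|a+b|^q\le|a|^q+q|a|^{q-2}\langle a,b\rangle+\tfrac12q(q-1)(|a|+|b|)^{q-2}|b|^2 .$$

The right side has expectation at most $|a|^q+\frac q2\rho|a|^{q-2}s^2$. By convexity this is at most $(|a|^2+\rho s^2)^{q/2}$, which proves (6).

Now use induction on $n$, for all $E$ simultaneously. The case $n=0$ is an equality. Write $\sum_Jg_J=G_0+G_1$, where $G_1$ collects the terms with $n\in J$. Regard $G_1$ as a function of $\omega_1,\dots,\omega_{n-1}$ with values in $E'$, the space of $E$-valued functions of $\omega_n$ with its $\mathcal L^2$ norm. Applying (6) in the last variable gives

$$\mathbb P|G_0+G_1|^q\le\mathbb P\big|(G_0,\sqrt\rho\,G_1)\big|_{E\oplus E'}^q+\lambda\,\mathbb P|G_1|_{E'}^q .$$

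The induction hypothesis bounds the first term by the part of the asserted sum with $n\notin B$. Since $\rho>1$, it bounds the second term by the part with $n\in B$. □

Inequalities with corrections of this kind are due to Keevash, Lifshitz, Long and Minzer (2024). The plan of proving one in a single variable and then tensorizing comes from Keller, Lifshitz and Marcus (2023). Their results apply to general product spaces. Here we allow $\lambda$ to depend on $M$, and in return $\rho$ can be arbitrarily close to $q-1$.

## 5. Maximal Inequality

Write $\mathbb P_X$ for expectation over the $\omega_i$ with the array held fixed. For a kernel $h$, put $h_I=h(Z_i:i\in I)$. The formula

$$\mu h=\binom nk^{-1}\sum_I\mathbb P_Xh_I$$

defines a random probability measure with finite support and mean $P^k$. For $J\subseteq I$, put

$$h_{I,J}=\Big[\bigotimes_{i\in J}(\delta_{Z_i}-Q_i)\otimes\bigotimes_{i\in I\setminus J}Q_i\Big]h .$$

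This function depends only on $(\omega_i:i\in J)$ and has mean zero in each of those variables. By (4),

$$S_lh=\sum_{|J|=l}g_J,\qquad\text{where}\quad g_J=\binom nk^{-1}\sum_{I\supseteq J}h_{I,J}.$$

For fixed $l$ and $h$, define $w_B=\sum_{J\supseteq B,\,|J|=l}\mathbb P_Xg_J^2$.

**LEMMA 1.** *For every set $B$,*

$$w_B\le v_l\binom nk^{-1}\sum_{I\supseteq B}\mathbb P_Xh_I^2 .$$

*In particular, $\mathbb P_X(S_lh)^2=w_\emptyset\le v_l\,\mu h^2$.*

PROOF. By the Cauchy–Schwarz inequality, $g_J^2\le v_l\binom nk^{-1}\sum_{I\supseteq J}h_{I,J}^2$. The decomposition $h_I=\sum_{J\subseteq I}h_{I,J}$ is orthogonal under $\mathbb P_X$, so $\sum_{J\subseteq I}\mathbb P_Xh_{I,J}^2=\mathbb P_Xh_I^2$. Take expectations in the first inequality and sum over $J\supseteq B$. The last assertion uses the orthogonality of the $g_J$. □

**MAXIMAL INEQUALITY.** *Let $V>0$, $2<r<\infty$, $1\le p\le r$, and $\rho>\max(V,p,2)-1$. There are positive constants $\Gamma$ and $\eta$, depending only on $V,p,r,\rho$, such that the following holds. If $\mathcal F$ is Euclidean$(A,V)$ for an envelope with $P^kF^r<\infty$, and $1\le j\le k\le\eta n$, then*

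$$\Big\|\sup_{\mathcal F}|H_jf|\Big\|_p\le\Gamma\sqrt A\;\rho^{j/2}\sqrt{v_j}\;(P^kF^r)^{1/r}.$$

PROOF. Choose $q,\rho_1,\rho_2$ with

$$\max(V,p,2)-1<q-1<\rho_1<\rho_2<\rho .$$

Choose $M\ge3$ so that $\rho_2M^2/(M-2)^2\le\rho$. Put $\gamma=(q-\max(V,2))/2$ and $\lambda=\lambda(q,\rho_1,M)$. Finally, choose $\eta\le1/\rho_2$ so small that $\zeta=\eta^{1/2-1/r}$ satisfies

$$\rho_1(1+\lambda\zeta^\gamma)^{2/q}\le\rho_2 .$$

Fix the array and an index $1\le l\le k$, and put $R=(\mu F^r)^{1/r}$. Suppose that $h$ and $x$ satisfy (3). At most a fraction $\eta^{|B|}$ of the sets $I$ contain $B$. Hölder's inequality therefore gives

$$\binom nk^{-1}\sum_{I\supseteq B}\mathbb P_Xh_I^2\le\zeta^{2|B|}(\mu|h|^r)^{2/r}\le4R^2\zeta^{2|B|}.$$

The left side is also at most $\mu h^2\le4R^2x^2$. By Lemma 1,

$$w_B\le4R^2v_l\,\min(x,\zeta^{|B|})^2 .$$

Since $0<\gamma<q-2$, it follows that

$$w_B^{q/2}\le w_B\,(4R^2v_l)^{(q-2)/2}\,x^{q-2-\gamma}\,\zeta^{\gamma|B|}.$$

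Each $J$ in the definition of $w_B$ has $l$ elements, so $\sum_Bz^{|B|}w_B=(1+z)^lw_\emptyset$ for every $z$. The Moment Inequality now yields

$$\begin{aligned}
\mathbb P_X|S_lh|^q&\le\rho_1^{lq/2}\sum_B\lambda^{|B|}w_B^{q/2}\\
&\le\rho_1^{lq/2}(1+\lambda\zeta^\gamma)^l(4R^2v_l)^{q/2}x^{q-\gamma}\\
&\le(4R^2\rho_2^lv_l)^{q/2}x^{q-\gamma}.
\end{aligned}$$

Apply the Chaining Inequality under $\mathbb P_X$, with $a=q-\gamma\ge V+\gamma$. Since $p\le q$, the resulting bound also holds for the conditional $\mathcal L^p$ norm. Average over the array, using $\|R\|_p\le\|R\|_r=(P^kF^r)^{1/r}$, to get

$$\Big\|\sup_{\mathcal F}|S_lf|\Big\|_p\le D(\rho_2^lv_l)^{1/2},\qquad D=\frac{2\sqrt A\,(P^kF^r)^{1/r}}{1-2^{-\gamma/q}} .$$

For $l\ge j$ we have $\rho_2^lv_l\le\rho_2^jv_j$, because $\rho_2k/n\le1$. Also,

$$M^j\sum_{l=j}^\infty\binom lj(M-1)^{-l}=\frac{M-1}{M-2}\Big(\frac M{M-2}\Big)^j\le2\Big(\frac M{M-2}\Big)^j .$$

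The Symmetrization Inequality and the choice of $M$ give the result, with $\Gamma=4/(1-2^{-\gamma/q})$. □

## 6. Consequences

Below the exponent 2, neither the order nor the sample size affects the constant.

**COROLLARY 2.** *Let $\mathcal F$ be Euclidean$(A,V)$ for $F$, with $V<2$ and $P^kF^2<\infty$. For all $1\le j\le k\le n$,*

$$\Big\|\sup_{\mathcal F}|H_jf|\Big\|_2\le\frac{2\sqrt A}{1-2^{V/2-1}}\,(v_jP^kF^2)^{1/2}.$$

PROOF. Use Lemma 1 and the Chaining Inequality, with $q=a=2$ and $R=(\mu F^2)^{1/2}$. This gives the stated bound with $S_l$ and $v_l$ in place of $H_j$ and $v_j$, for every $M$. Let $M\to\infty$ in the Symmetrization Inequality. The coefficient with $l=j$ tends to one, and the others tend to zero. □

Next we truncate the Hoeffding expansion.

**COROLLARY 3.** *Under the conditions of the Maximal Inequality, suppose also that $\rho k/n\le1/4$. Then, for $1\le j\le k$,*

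$$\Big\|\sup_{\mathcal F}\Big|U_n^kf-\sum_{l<j}H_lf\Big|\Big\|_p\le2\Gamma\sqrt A\,\Big(\frac{\rho k}n\Big)^{j/2}(P^kF^r)^{1/r}.$$

PROOF. Sum the Maximal Inequality over $l\ge j$, using $v_l\le(k/n)^l$. □

The case $j=2$ bounds the Hájek remainder by a multiple of $k/n$. If $A$, $V$ and $P^kF^r$ stay bounded, the remainder is thus uniformly negligible on the scale $\sqrt{k/n}$ for every sequence $k=o(n)$.

When the exact base is not needed, one can take $M=2$. Let $F\equiv1$, $q\ge2$ and $q>V$. Then (5), Lemma 1 and the Chaining Inequality with $a=q$ give

$$\Big\|\sup_{\mathcal F}|S_lf|\Big\|_q\le\frac{2A^{1/q}}{1-2^{V/q-1}}\,(q-1)^{l/2}\sqrt{v_l}. \tag{7}$$

Hence $\Lambda_q(n,k,k)$ is at most a constant times $(4(q-1))^{k/2}$, for all $n\ge k$. This is what Sherman's argument gives when its constants are tracked. Using (7) for all $l$ gives a tail bound as well.

**COROLLARY 4.** *Let $\mathcal F$ be Euclidean$(A,V)$ for the envelope 1. If $\max(2,2V,\log A)\le t\le n/(36k)$, then*

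$$\mathbb P\Big\{\sup_{\mathcal F}|U_n^kf-P^kf-H_1f|>930\,\frac{tk}n\Big\}\le e^{-t}.$$

PROOF. Take $q=t$ and $y=(tk/n)^{1/2}\le1/6$. The right side of (7) is at most $19y^l$. Sum the Symmetrization Inequality, with $M=2$, over $j\ge2$. The $\mathcal L^t$ norm of the supremum is then at most $19\sum_{l\ge2}(3y)^l\le342y^2$. Apply Markov's inequality, noting that $342e<930$. □

Theorem 2 of Minsker and Yao (2026) assumes that $\max(V,t)k^2/n$ is small. For fixed $A$, Corollary 4 asks this only of $\max(V,t)k/n$.

## 7. Lower Bounds

The examples exploit the heavy tails of a single statistic. We first estimate its moments, and then place as many copies of it in a class as the entropy condition permits.

### 7.1. An Elementary Symmetric Polynomial

Let $\xi_1,\dots,\xi_n$ be independent and identically distributed symmetric variables, with $\mathbb P\xi_i^2=1$ and $|\xi_i|\le\sqrt2$. For $1\le j\le n$, define

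$$K=\binom nj^{-1/2}\sum_{|J|=j}\ \prod_{i\in J}\xi_i . \tag{8}$$

**LEMMA 5.** *For every $q\ge2$,*

$$\|K\|_q\ge\tfrac12\,j^{-1/4}(q-1)^{j/2}\exp(-2q^2j^2/n).$$

PROOF. Put $t=((q-1)j/n)^{1/2}$. If $t^2>1/8$, then

$$2q^2j^2/n\ge(q-1)j/4\ge\tfrac j2\log(q-1),$$

and the assertion follows from $\|K\|_q\ge\|K\|_2=1$.

Suppose then that $t^2\le1/8$, so that $|t\xi_i|\le1/2$ and $j\le n/8$. Let $W=\prod_{i\le n}(1+t\xi_i)$. The bounds $\binom nj\ge(n^j/j!)e^{-j^2/n}$ and $j!\le e\,j^{j+1/2}e^{-j}$ give

$$\mathbb P KW=t^j\binom nj^{1/2}\ge\tfrac12\,j^{-1/4}(q-1)^{j/2}\exp\Big(\frac j2-\frac{j^2}{2n}\Big).$$

Let $q'=q/(q-1)$. For $|x|\le1/2$, the cubic Taylor polynomial of $(1+x)^{q'}$ has error at most $x^4$. The odd moments of $\xi_i$ vanish and $\mathbb P\xi_i^4\le2$, so

$$\mathbb P(1+t\xi_i)^{q'}\le1+\tfrac12q'(q'-1)t^2+2t^4 .$$

Consequently $\|W\|_{q'}\le\exp(j/2+2(q-1)^2j^2/n)$. By Hölder's inequality, $\|K\|_q\ge\mathbb PKW/\|W\|_{q'}$, and the result follows. □

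The lemma is a finite-sample form of the known fact that Hermite polynomials attain the exponential rate in (5). Larsson-Cohn (2002) gives their exact asymptotics.

### 7.2. An Extremal Euclidean Class

For $q\ge2$, write

$$\beta(q)=\tfrac1{20}\,j^{-1/2}(q-1)^{j/2}\exp(-2q^2j^2/n).$$

**LOWER BOUND.** *Let $V>0$ and $1\le j\le k$. There exist a distribution $P$ and a class $\mathcal F$ of kernels of order $k$, Euclidean$(1,V)$ for the envelope 1 and degenerate if $j=k$, such that for every $n\ge k$:*

(i) *if $V\ge2$, then $\sup_{\mathcal F}|H_jf|\ge\beta(V)\sqrt{v_j}$ with probability at least $1-1/e$;*

(ii) *if $p\ge2$, then $\|\sup_{\mathcal F}|H_jf|\|_p\ge2^{-1/V}\beta(p)\sqrt{v_j}$;*

(iii) *if $V\ge2$, $j=k$ and $M=2$, then $\sup_{\mathcal F}|2^kS_kf|\ge2^{k/2}\beta(V)\sqrt{v_k}$ with probability at least $1-1/e$.*

PROOF. Let $\mathcal S=\{-1,1\}^{\mathbb N}$, and let $P$ make the coordinate functions $\epsilon_m$ independent signs. Choose $\alpha\in(0,\pi/2]$ with $\sin^2\alpha=j/k$. Define

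$$\phi_m(s_1,\dots,s_k)=\cos\Big(\alpha\sum_{i=1}^k\epsilon_m(s_i)-\frac{j\pi}2\Big),\qquad f_m=\tfrac12m^{-1/V}\phi_m,$$

and take $\mathcal F=\{f_m:m\ge2\}$.

Given $0<x\le1$, any two functions with $m\ge x^{-V}$ are uniformly within $x$ of each other. At most $x^{-V}-1$ other functions remain. Hence $\mathcal F$ is Euclidean$(1,V)$ for the envelope 1.

With $\mathrm i=\sqrt{-1}$, the function $\phi_m$ is the real part of

$$\mathrm i^{-j}\prod_{i=1}^k\big(\cos\alpha+\mathrm i\,\epsilon_m(s_i)\sin\alpha\big).$$

For $j=k$ it equals $\prod_i\epsilon_m(s_i)$, which is degenerate. In general each monomial of degree $j$ has coefficient $\sin^j\alpha\,\cos^{k-j}\alpha$. Therefore

$$H_jf_m=\tfrac12m^{-1/V}\sqrt{b\,v_j}\;K_m,\qquad b=\binom kj\Big(\frac jk\Big)^j\Big(1-\frac jk\Big)^{k-j}, \tag{9}$$

where $K_m$ is the statistic (8) formed from $\xi_i=\epsilon_m(Z_i)$, and $0^0=1$. The $K_m$ are independent copies of $K$.

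The number $b$ is the modal probability of a binomial distribution with mean $j$ and variance at most $j$. By Chebyshev's inequality, at most $5\sqrt j$ integers carry three quarters of its mass. Thus $b\ge1/(7\sqrt j)$. Assertion (ii) follows from (9), with $m=2$, and Lemma 5.

For (i), put $Y_m=3|K_m|^V/\mathbb P|K|^V$. Then

$$\sum_{m\ge2}\mathbb P\{Y_m\ge m\}\ge\mathbb PY_2-2=1 .$$

By independence, with probability at least $1-1/e$ some $m\ge2$ has $Y_m\ge m$. For that $m$,

$$m^{-1/V}|K_m|\ge3^{-1/V}\|K\|_V\ge3^{-1/2}\|K\|_V .$$

Now use (9), Lemma 5 and $4\sqrt{21}<20$.

For (iii), let $Z_i'$ be the unselected entry of row $i$. Then $2^kS_kf_m$ equals $2^{k/2}$ times the right side of (9), with $K_m$ now formed from $\xi_i=(\epsilon_m(Z_i)-\epsilon_m(Z_i'))/\sqrt2$. These statistics are again independent, and Lemma 5 covers them. The proof of (i) applies unchanged. □

Part (iii) justifies the claim in Section 1 that two-sample symmetrization loses an exponential factor. Parts (i) and (ii) show that the Maximal Inequality does not.

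**MAIN THEOREM.** *Fix $A\ge1$, $V>0$ and $p\ge1$, with $\max(V,p)\ge2$. Along any sequence of integers $j\le k\le n$ with $j\to\infty$ and $k/n\to0$,*

$$\Lambda_p(n,k,j)^{2/j}\longrightarrow\max(V,p)-1 .$$

*When $j=k$, the limit is the same if only degenerate classes are allowed.*

PROOF. For each $\rho>\max(V,p)-1$, the Maximal Inequality with $r=p+2$ eventually applies. This bounds the upper limit. Since $j/n\to0$, we have $\beta(q)^{2/j}\to q-1$ for each $q\ge2$. To bound the lower limit, use part (i) of the Lower Bound if $V\ge p$, and part (ii) otherwise. □

Some restriction on $k/n$ is necessary. For a degenerate class with envelope 1, the normalized supremum never exceeds $\binom nk^{1/2}$, which equals one when $k=n$.

### 7.3. Classes of Sets

The preceding class is Euclidean because its members shrink. The kernels of rank estimators, by contrast, are indicator functions, and are Euclidean for combinatorial reasons. We now show that exponential growth occurs for indicator kernels too.

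Let $\Lambda_d^*(n,k)$ be the supremum of

$$\binom nk^{1/2}\,\mathbb P\sup_{C\in\mathcal C}|H_k1_C|$$

over all $\mathcal S$, all $P$, and all classes $\mathcal C$ of symmetric subsets of $\mathcal S^k$ with VC dimension at most $d$.

**THEOREM 6.** *Fix an integer $d\ge2$. As $k\to\infty$ and $k/n\to0$,*

$$d\le\liminf\Lambda_d^*(n,k)^{2/k}\le\limsup\Lambda_d^*(n,k)^{2/k}\le2d-1 .$$

*The last inequality also holds for $d=1$. The lower bound comes from finite classes for which $H_k1_C=U_n^k1_C-P^kC$.*

PROOF. Haussler (1995) showed that, for any probability measure, a class of VC dimension at most $d$ contains at most $e(d+1)(2e/\varepsilon)^d$ sets whose pairwise symmetric differences have measure greater than $\varepsilon$, for $0<\varepsilon\le1$. The indicators are therefore Euclidean with $V=2d$ and with $A$ depending only on $d$. The Maximal Inequality gives the upper bound.

For the lower bound, put $q=d+1$, and let $K$ be the statistic (8) with $j=k$ and sign variables $\xi_i$. Define

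$$w=\max_{t>0}\ t\,\big(\mathbb P\{|K|\ge t\}\big)^{1/q}.$$

Let $T=q^{k(q+1)/2}$. By (5), $\mathbb P|K|^{q+1}\le T$. Integrating the tail of $|K|$ up to $T$ gives

$$\mathbb P|K|^q\le\mathbb P\min(|K|,T)^q+T^{-1}\mathbb P|K|^{q+1}\le2+qw^q\log T .$$

Since $\log T=O(k)$, Lemma 5 implies

$$\liminf w^{2/k}\ge d. \tag{10}$$

Fix a $t$ that attains $w$, and put $\theta=\mathbb P\{|K|\ge t\}$. Let $N$ be the power of 2 with $4\theta^{-1/q}\le N<8\theta^{-1/q}$. Then $t\ge wN/8$.

*The class.* Let $\mathbb F$ be the field with $N$ elements, and let $P$ be uniform on $\mathcal S=\mathbb F^{d+1}$. For each one-dimensional subspace $L$ of $\mathcal S$, put

$$C_L=\{(s_1,\dots,s_k):u\cdot(s_1+\dots+s_k)=0\text{ for all }u\in L\}.$$

Suppose these sets shattered $d+1$ points of $\mathcal S^k$. The corresponding $d+1$ sums would lie in one hyperplane through the origin, so one sum would be a linear combination of the others. No $C_L$ could then omit that point and contain the rest. The VC dimension is therefore at most $d$.

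Let $\psi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character, and put $\chi_u(s)=\psi(u\cdot s)$. Then $\chi_u\chi_{u'}=\chi_{u+u'}$, and $P\chi_u=0$ for $u\ne0$. Moreover,

$$1_{C_L}(s_1,\dots,s_k)=N^{-1}\sum_{u\in L}\ \prod_{i=1}^k\chi_u(s_i).$$

It follows that $1_{C_L}-1/N$ is degenerate, and

$$\binom nk^{1/2}H_k1_{C_L}=\binom nk^{1/2}\big(U_n^k1_{C_L}-P^kC_L\big)=N^{-1}\sum_{u\in L\setminus\{0\}}K_u , \tag{11}$$

where $K_u$ is formed from the signs $\chi_u(Z_i)$. For $u\ne0$, the $K_u$ are pairwise independent copies of $K$.

*Many terms are large.* Let $Y$ count the $u\ne0$ with $|K_u|\ge t$. Its mean is $\nu=(N^q-1)\theta\ge63$, and its variance is at most $\nu$. Hence

$$\mathbb P\{Y\le\nu/2\}\le4/63 .$$

*Few large terms are cancelled.* For $u\ne0$, let $R_u$ be the sum of $K_a$ over all $a\in\mathbb Fu\setminus\{0,u\}$. Condition on $\chi_u(Z_1),\dots,\chi_u(Z_n)$. This determines $K_u$ and leaves the $Z_i$ independent. The conditional mean of $\chi_a(Z_i)$ is zero unless $a\in\{0,u\}$.

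Expand a product $K_aK_{a'}$ occurring in $R_u^2$ as a sum over pairs $I,I'$. A term has conditional mean zero unless $I=I'$ and $a+a'\in\{0,u\}$. At most $2N$ pairs $(a,a')$ satisfy the second condition, and each contributes at most one. The conditional mean of $R_u^2$ is therefore at most $2N$.

Let $Y'$ count the $u\ne0$ with $|K_u|\ge t$ and $|R_u|>t/2$. Then $\mathbb PY'\le8N\nu/t^2$. Since $t\ge wN/8$ and $N\ge4$,

$$\mathbb P\{Y'\ge\nu/2\}\le16N/t^2\le256/w^2 .$$

With probability at least $1-4/63-256/w^2$, we have $Y>Y'$. Some $u$ then satisfies $|K_u+R_u|\ge t/2$. For $L=\mathbb Fu$, the quantity (11) has absolute value at least $t/(2N)\ge w/16$. By (10), $w\to\infty$, and the lower bound follows. □

Thus, when $k=o(n)$, classes of sets can produce exponential growth exactly when $d\ge2$. We have not determined where in $[d,2d-1]$ their rate lies, nor the subexponential factor in the Main Theorem.
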